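# Game Design beyond Monotonicity: Stabilizing Gradient Play with Zero-Sum Side Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the design of concave games that may have many equilibria, or none that is stable. Each of $N$ players chooses a scalar action by continuous-time projected gradient play. Utilities are $\mu$-strongly concave in the player's own action, the vector of marginal utilities is $L$-Lipschitz, and the interactions are otherwise unknown. The designer knows an interior target and the marginal utilities there, and may use only unit prices that do not depend on the payer's own action. It is shown that bilinear zero-sum side bets between disjoint pairs of players make the target the unique Nash equilibrium and globally exponentially stable, in every such game. If the bets are fixed, their stakes are exponential in $N$, and no other smooth static price rule avoids this. Specifically, for large $N$ and $L/\mu\ge N^8$, the least slope of a continuously differentiable static rule that stabilizes all these games is $\mu(L/\mu)^{\Theta(N)}$. If the stakes are instead redrawn at random at regular intervals, stakes independent of $N$ give the same convergence rate in mean square.

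## I. Introduction

Prices are the usual instrument for steering the selfish users of a network toward a good operating point. Alpcan, Pavel and Stefanovic [1] asked how to price a general concave game so that its Nash equilibrium (NE) lies where the designer wants it. They showed that linear prices suffice under Rosen's monotonicity condition [2], and they left aside games with several equilibria. Much later work on incentive design in continuous games retains strong monotonicity or a similar condition [3]–[5]. Under such a condition the game itself supplies uniqueness and stability, and the price only has to move the equilibrium.

Without monotonicity a constant price still makes the target an equilibrium, but the target may be unstable and may coexist with others. There are two easy remedies. A designer who knows the whole game can cancel the interactions. A designer who can make a player's unit price rise with that player's own action can add enough curvature to make the game monotone.

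Neither remedy need be available. The interactions are often unknown, and the second remedy gives up linear tariffs. It is also impossible for memoryless contracts when actions are probabilities and only their outcomes are observed (Example 2). The question addressed here is whether a designer with *neither* ability can still select and stabilize the target.

The **main contribution** is a positive answer, together with the order of growth of the prices required. The setting is that of scalar actions, an interior target and continuous-time gradient play. Write $\kappa=L/\mu$.

1. Pair the players, and let each pair play a zero-sum bilinear game centered at the target. For suitable stakes, the target becomes the unique NE and attracts every trajectory exponentially fast. The same stakes work for all games with the given $\mu$ and $L$, and for all learning rates in a known range (Theorem III.1).
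2. These stakes are exponentially large, and this is unavoidable. For large $N$ and $\kappa\ge N^8$, every continuously differentiable static price rule that stabilizes the whole class has slope $\mu\kappa^{\Omega(N)}$. The rule need not be pairwise, affine or budget balanced (Theorem IV.1).

As an **additional contribution**, randomization is shown to remove the exponential cost. With periodically redrawn stakes, neither their size, nor the redrawing period, nor the convergence time grows with $N$ (Theorem V.1).

Zero-sum bilinear interactions are usually regarded as the source of cycling in gradient play [6]. Here the cycling is useful. Concavity in one's own action makes a game strongly monotone *on average* over certain tori around the target, and the bets carry the play around these tori. The exponential cost comes from resonances, which let a trajectory avoid most of its torus.

The closest earlier results are linear or local. Linear systems with negative trace can be stabilized by vibration [7], by noise [8], or by adding a large skew-symmetric matrix [9]. The idea of stabilizing by rotation is taken from that work. For two-player zero-sum games, Wang and Chizat [10] showed that the local convergence rate is governed by averaged curvature when the interaction dominates. The present results are global and uniform over a nonlinear class. The distinction matters, since polynomial stakes suffice for quadratic games (Remark 1).

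Prices that depend only on the choices of others go back at least to Walker's mechanism [11]. In finite games, steering has been achieved by payments that reward prescribed actions [12]–[14]. Among the tools used below, averaging over fast angles and its obstruction by resonance are classical [15]. Lemma 4 is in the spirit of [16], where random perturbations are used to control spectral projectors.

Section II states the model. Section III gives the static design, and Section IV proves the lower bound. Section V treats random stakes, and Section VI concludes. A matrix lemma is proved in the Appendix.

## II. Game Model and Problem Formulation

There are $N\ge2$ players, with joint action $x\in\Omega=[0,1]^N$. Player $i$ has a possibly non-separable utility $U_i(x)$ and marginal utility $F_i=\partial U_i/\partial x_i$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $m=\lfloor N/2\rfloor$. For $0<\mu\le L$, the class $\mathcal G(\mu,L)$ consists of the games satisfying two assumptions.

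**Assumption 1.** The map $F=(F_1,\dots,F_N)$ is $L$-Lipschitz on $\Omega$.

**Assumption 2.** For each $i$, the function $F_i(x)+\mu x_i$ is nonincreasing in $x_i$.

Every game on $\Omega$ with $C^2$ utilities and $\partial^2U_i/\partial x_i^2<0$ belongs to such a class. Conversely, every $F$ satisfying the assumptions comes from a game, obtained by integrating $F_i$ in $x_i$.

A **price rule** is a Lipschitz map $a:\Omega\to\mathbb R^N$ such that $a_i$ does not depend on $x_i$. Negative prices are allowed. The cost of player $i$ is

$$J_i(x)=a_i(x)\,x_i+b_i(x)-U_i(x),$$

where the lump sum $b_i$ does not depend on $x_i$ and has no effect on play. The players follow projected gradient play,

$$\dot x_i=\eta_i\big(F_i(x)-a_i(x)\big)-\nu_i,\qquad \nu\in\mathcal N_\Omega(x), \tag{1}$$

where $\mathcal N_\Omega$ is the normal cone. The learning rates $\eta_i$ are unknown numbers in $[\eta,1]$, with $\eta>0$. Since the field is Lipschitz, (1) has a unique absolutely continuous solution on $[0,\infty)$ from every point of $\Omega$ [17]. By concavity, its rest points are exactly the NE.

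The target $\hat x$ lies in $[r,1-r]^N$ for some $r>0$. It may be, for instance, an interior welfare maximizer or a point meeting quality-of-service constraints. It is an NE exactly when $a(\hat x)=F(\hat x)$.

**Problem 1.** Given only $\mu,L,\eta,\hat x$ and a vector $\hat\alpha$, find a price rule that makes $\hat x$ globally asymptotically stable for (1) in every game of $\mathcal G(\mu,L)$ with $F(\hat x)=\hat\alpha$. How steep must the rule be?

The proposed rule adds **side bets** to constant prices $\alpha$. Put $y=x-\hat x$. For $j=1,\dots,m$, player $2j-1$ pays player $2j$ the amount $k_j\,y_{2j-1}y_{2j}$, where $k_j>0$ is the *stake*. The resulting prices are

$$a_{2j-1}(x)=\alpha_{2j-1}+k_j\,y_{2j},\qquad a_{2j}(x)=\alpha_{2j}-k_j\,y_{2j-1}. \tag{2}$$

If $N$ is odd, then $a_N=\alpha_N$. The bets sum to zero at every profile. A player who plays the target action neither wins nor loses anything on them.

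The following constants are used in Sections III and V. Let $\mu_0=\eta\mu$. Let $\tau=1$ if $N$ is even and $\tau=2L/\mu_0$ if $N$ is odd. Set

$$\ell=2\tau L,\qquad \lambda=\frac{\ell}{\mu_0},\qquad \rho=\frac{\sqrt{2/\eta}}{r},\qquad h=\frac{\mu_0}{144\,\rho\,\ell^2}. \tag{3}$$

They depend on $N$ only through its parity.

## III. Static Design of Games

**Theorem III.1.** *Let $\Lambda=160N\lambda/\eta$, and choose stakes with*

$$k_m\ge\Lambda/h,\qquad k_j\ge\Lambda k_{j+1}\quad(j<m).$$

*For every game in $\mathcal G(\mu,L)$ and every $\hat x\in[r,1-r]^N$, the rule (2) with $\alpha=F(\hat x)$ makes $\hat x$ the unique NE. For all learning rates in $[\eta,1]$ and every initial point,*

$$|x(t)-\hat x|^2\le\frac{2\tau^2}{\eta}\,e^{-\eta\mu t}\,|x(0)-\hat x|^2 . \tag{4}$$

The proof uses a change of coordinates and three lemmas, all of which are used again in Section V.

### A. Normalized Dynamics

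Let $s_i=\sqrt{\eta_i}$ for paired players, and let $s_N=\tau\sqrt{\eta_N}$ if $N$ is odd. Put $S=\operatorname{diag}(s_i)$ and $u=S^{-1}y$. Then $u$ ranges over the box $X=S^{-1}(\Omega-\hat x)$. On $X$ define

$$g_i(u)=\frac{\eta_i}{s_i}\big(F_i(\hat x+Su)-F_i(\hat x)\big).$$

Extend $g$ to $\mathbb R^N$ by $g(u)=g(\Pi u)-\mu_0(u-\Pi u)$, where $\Pi$ is the projection onto $X$. With $\alpha=F(\hat x)$, the dynamics become

$$\dot u=g(u)+Wu-\nu,\qquad \nu\in\mathcal N_X(u). \tag{5}$$

Here $W$ is block diagonal. Its block on pair $j$ is

$$\omega_j\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \omega_j=k_j\sqrt{\eta_{2j-1}\eta_{2j}}\in[\eta k_j,k_j],$$

and it vanishes on the unpaired coordinate.

Write $u_{[j]}$ for the two coordinates of pair $j$, and $u_P$ for all paired coordinates. For $\theta\in(\mathbb R/2\pi\mathbb Z)^m$, let $R(\theta)$ rotate each pair $j$ by the angle $\theta_j$. Thus $e^{tW}=R(t\omega)$. The following properties hold.

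- **(P1)** $g(0)=0$, and $g$ is $\ell$-Lipschitz.
- **(P2)** $g_i(u)+\mu_0u_i$ is nonincreasing in $u_i$.
- **(P3)** If $N$ is odd, then $u_Ng_N(u)\le-\mu_0u_N^2+\frac{\mu_0}{2}|u_N||u_P|$.
- **(P4)** If $u,u'\in X$ and $\nu\in\mathcal N_X(u)$, then $u_i\nu_i\ge0$ for all $i$, and $\langle R(\theta)u',\nu\rangle\le\rho\langle u,\nu\rangle$.

For (P1), $g$ is $\tau L$-Lipschitz on $X$, and the extension adds at most $\mu_0$. Property (P2) holds on $X$ by Assumption 2 and is preserved because $\Pi$ acts coordinatewise. Property (P3) follows from (P2) and $|g_N(u_P,0)|\le L|u_P|/\tau$.

For (P4), $u_i\nu_i\ge0$ because the box contains $0$. A paired coordinate with $\nu_i\neq0$ has $|u_i|\ge r$, whereas $|(R(\theta)u')_i|\le\sqrt{2/\eta}$. The unpaired coordinate satisfies $u'_N\nu_N\le u_N\nu_N$, and $\rho\ge1$.

Define $\psi(u)=\langle u,g(u)\rangle$ and $\psi_j(u)=\langle u_{[j]},g_{[j]}(u)\rangle$. By (P1),

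$$|\psi(u)|\le\ell|u|^2,\qquad|\psi(u)-\psi(v)|\le\ell\,(|u|+|v|)\,|u-v|. \tag{6}$$

Uniqueness alone requires only moderate stakes.

**Lemma 1.** *If $k_j\ge3\rho\ell$ for all $j$, then $\hat x$ is the unique NE.*

*Proof.* Equilibria do not depend on the learning rates, so take all $\eta_i=1$. At an equilibrium, $\nu=g(u)+Wu$ belongs to $\mathcal N_X(u)$. Let $v=R(\pi/2,\dots,\pi/2)u$. Then $\langle v,Wu\rangle=\sum_jk_j|u_{[j]}|^2$, and (P4) gives

$$3\rho\ell|u_P|^2-\ell|u|^2\le\langle v,\nu\rangle\le\rho\,\psi(u)\le\rho\ell|u|^2 .$$

Hence $3|u_P|^2\le2|u|^2$. If $N$ is odd, then $0\le u_N\nu_N=u_Ng_N(u)$, so (P3) gives $|u_N|\le|u_P|/2$. For either parity $|u|^2\le\frac54|u_P|^2$, and therefore $u=0$. ∎

### B. Monotonicity on Average

**Lemma 2.** *Fix $u$ and all angles except $\theta_j$. The mean of $\psi_j(R(\theta)u)$ over $\theta_j$ is at most $-\mu_0|u_{[j]}|^2$. The mean of $\psi(R(\theta)u)$ over all angles is at most $-\frac34\mu_0|u|^2$.*

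*Proof.* Let $v=R(\theta)u$, and let $i$ be a coordinate of pair $j$. Let $v'$ be $v$ with the sign of $v_i$ reversed. For uniform $\theta_j$, the points $v$ and $v'$ have the same law. By (P2),

$$\tfrac12\big(v_ig_i(v)+v_i'g_i(v')\big)=\tfrac12v_i\big(g_i(v)-g_i(v')\big)\le-\mu_0v_i^2 .$$

Summing over the two coordinates proves the first claim. By (P3), an unpaired coordinate contributes at most $-\mu_0u_N^2+\frac14\mu_0|u|^2$. This proves the second. ∎

The next lemma compares the play with a free rotation. The boundary can deflect the play, but it also dissipates enough energy to pay for the deflection.

**Lemma 3.** *Let the stakes be constant on $[0,h]$. Let $u$ solve (5) with $u(0)=u_0$, and put $v(t)=R(t\omega)u_0$. Then $|u(t)|\le e^{\ell t}|u_0|$ on $[0,h]$, and*

$$|u(h)|^2\le\Big(1+\frac{\mu_0h}{4}\Big)|u_0|^2+2\int_0^h\psi(v(t))\,dt .$$

*Proof.* Since $W$ is skew-symmetric, for almost every $t$,

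$$\frac{d}{dt}\frac{|u|^2}{2}=\psi(u)-\langle u,\nu\rangle. \tag{7}$$

The first claim follows from (6) and (P4). In particular, $|u(t)|\le2|u_0|$ on $[0,h]$.

Put $\Delta=\int_0^h\langle u,\nu\rangle\,dt\ge0$ and $d=\max_{[0,h]}|u-v|$. By (P1) and (P4),

$$\frac{d}{dt}\frac{|u-v|^2}{2}=\langle u-v,g(u)-\nu\rangle\le2\ell|u_0|\,d+\rho\langle u,\nu\rangle .$$

Integration gives $d^2/2\le2\ell h|u_0|d+\rho\Delta$, and hence

$$d^2\le16\ell^2h^2|u_0|^2+4\rho\Delta .$$

By (6),

$$\psi(u)-\psi(v)\le3\ell|u_0|d\le\frac{\mu_0}{16}|u_0|^2+\frac{36\ell^2}{\mu_0}d^2 .$$

The choice of $h$ gives $36\ell^2h/\mu_0=1/(4\rho)$ and $4\ell^2h/\rho\le\mu_0/16$. Consequently,

$$\int_0^h\big(\psi(u)-\psi(v)\big)\,dt\le\frac{\mu_0h}{8}|u_0|^2+\Delta .$$

Integrating (7) cancels $\Delta$ and completes the proof. ∎

*Proof of Theorem III.1.* Uniqueness follows from Lemma 1. For convergence, the key estimate is

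$$\frac1h\int_0^h\psi(R(t\omega)u_0)\,dt\le-\tfrac58\mu_0|u_0|^2\qquad\text{for all }u_0 . \tag{8}$$

Let $\Phi_0(\theta)=\psi(R(\theta)u_0)$, and let $\Phi_j$ be its mean over $\theta_1,\dots,\theta_j$. The difference $\Phi_{j-1}-\Phi_j$ depends only on $\theta_j,\dots,\theta_m$ and has mean zero in $\theta_j$. By (6), it is bounded by $2\ell|u_0|^2$ and is $4\ell|u_0|^2$-Lipschitz in the maximum norm.

Divide $[0,h]$ into full periods of $\theta_j$ and one shorter remainder. During a full period each slower angle moves by at most $2\pi\omega_{j+1}/\omega_j$, where $\omega_{m+1}=0$. If the slower angles were frozen, the integral over that period would vanish. Therefore

$$\left|\frac1h\int_0^h(\Phi_{j-1}-\Phi_j)(t\omega)\,dt\right|\le\Big(\frac{8\pi\omega_{j+1}}{\omega_j}+\frac{4\pi}{h\omega_j}\Big)\ell|u_0|^2\le\frac{12\pi\mu_0}{160N}|u_0|^2 .$$

The sum of these $m\le N/2$ errors is at most $\mu_0|u_0|^2/8$. Lemma 2 bounds the constant $\Phi_m$, and (8) follows.

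Lemma 3 and (8) give $|u(h)|^2\le(1-\mu_0h)|u_0|^2$. Iterating, and using the growth bound within the last interval,

$$|u(t)|^2\le e^{(2\ell+\mu_0)h}e^{-\mu_0t}|u_0|^2\le2e^{-\mu_0t}|u_0|^2 .$$

Since $\|S\|\,\|S^{-1}\|\le\tau/\sqrt\eta$, this proves (4). ∎

For even $N$, approximate placement needs neither the vector $F(\hat x)$ nor any net payment.

**Corollary III.2.** *Let $N$ be even, $\hat x\in[2r,1-2r]^N$ and $|F(\hat x)|\le \bar F$. Use (2) with $\alpha=0$, with stakes as in Theorem III.1 and $k_m\ge2\bar F/r$. Then the game has a unique NE $x^*$, which satisfies $|x^*-\hat x|\le2\bar F/k_m$, and (4) holds with $x^*$ in place of $\hat x$.*

*Proof.* Write $a(x)=K(x-\hat x)$. Then $\|K^{-1}\|=1/k_m\le1/(2L)$. The map $x\mapsto\hat x+K^{-1}F(x)$ is therefore a contraction of the closed ball of radius $2\bar F/k_m\le r$ around $\hat x$. Its fixed point $x^*$ lies in $[r,1-r]^N$, and $a(x)=F(x^*)+K(x-x^*)$. Apply Theorem III.1 with target $x^*$. ∎

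*Remark 1.* For quadratic utilities and unit learning rates, the polynomial stakes $k_j=jk$ with $k=32N\lambda/h$ already give (4). In this case $g$ is linear on $X$, and its linear extension satisfies (P1)–(P3). Each pair of blocks $(j,l)$ contributes at most two sinusoids to $\psi(R(t\omega)u)$. Their amplitudes are at most $\ell|u_{[j]}||u_{[l]}|$ and their frequencies are $\omega_j\pm\omega_l$, where an unpaired coordinate counts as a block of frequency zero. Every term that depends on $\theta$ has frequency at least $k$ in absolute value. The averaging error is thus at most $4N\ell|u|^2/(kh)$, which gives (8).

### Example 1

Consider a two-user power control game of the type studied in [1], but with strong interference:

$$U_i(x)=\log\Big(1+\frac{x_i}{1+2x_j}\Big),\qquad F_i(x)=\frac1{1+x_i+2x_j},\qquad j\ne i .$$

This game lies in $\mathcal G(1/16,3)$. Let $\hat x=(1/4,1/4)$. The only constant prices that make $\hat x$ an NE are $\alpha_1=\alpha_2=4/7$. Under these prices $\hat x$ is a saddle, because the Jacobian there is a negative multiple of $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. The profiles $(3/4,0)$ and $(0,3/4)$, in which one user is silenced, are also equilibria. One sufficiently large side bet removes both of them and makes $\hat x$ globally stable.

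## IV. Limits of Static Design

The geometric growth of the stakes cannot be avoided by a different smooth rule, even when the learning rates are known and equal.

**Theorem IV.1.** *There is an absolute constant $C$ with the following property. Let $L/\mu\ge CN^7$, let $\hat x$ be an interior point, and let $a$ be a continuously differentiable price rule. Suppose that $\hat x$ is globally asymptotically stable for (1), with all $\eta_i=1$, in every game of $\mathcal G(\mu,L)$ with $F(\hat x)=\hat\alpha$. Then*

$$\|Da(\hat x)\|\ \ge\ \frac{\mu}{m}\Big(\frac{L}{C\mu N^7}\Big)^{(m-1)/2}-L .$$

**Corollary IV.2.** *Fix $r$, and let the learning rates equal one. For all sufficiently large $N$, all $\kappa=L/\mu\ge N^8$ and all $\hat x\in[r,1-r]^N$, the infimum of $\|Da(\hat x)\|$ over continuously differentiable solutions of Problem 1 is $\mu\kappa^{\Theta(N)}$.*

*Proof.* Theorem III.1 gives the slope $\Lambda^m/h=\mu\kappa^{O(N)}$, since $\lambda\le4\kappa^2$. For large $N$ one has $\kappa/(CN^7)\ge\kappa^{1/16}$, so Theorem IV.1 gives the lower bound. ∎

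The proof of Theorem IV.1 first shows that any successful rule behaves, in a suitable game, like a collection of two-player oscillators. It then shows that any near-resonance among their frequencies is exploited by some game. The first part rests on the following lemma, proved in the Appendix.

**Lemma 4.** *Let $0<\delta\le1/4$, and let $M_0$ be a real $N\times N$ matrix whose diagonal entries equal $-2$. Suppose that $M_0+A$ is Hurwitz for every real zero-diagonal $A$ with entries of modulus at most $2N^4/\delta$. Then there are such an $A$ and a real matrix $T$ with $\|T-I\|\le2\delta$ for which $T^{-1}(M_0+A)T$ is block diagonal with respect to a partition of the coordinates into singletons and pairs. Each $2\times2$ block has non-real eigenvalues.*

*Proof of Theorem IV.1.* Rescale time and payoffs so that $\mu=1$. Let $C_1$ be a large absolute constant, and set

$$C=17C_1,\qquad Q=\Big\lfloor\big(L/(CN^7)\big)^{1/2}\Big\rfloor\ge1,\qquad G=C_1N^2Q^2 .$$

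Thus $L\ge17N^5G$. The constants in $O(\cdot)$ below are absolute and do not depend on $C_1$ once it is large.

**Step 1: Reduction to a linear rule.** Since $\hat x$ is an interior rest point, $a(\hat x)=\hat\alpha$. The matrix $K=Da(\hat x)$ has zero diagonal. Put $M_0=-2I-K$.

The remainder $e(y)=a(\hat x+y)-\hat\alpha-Ky$ is $1$-Lipschitz on a small cube around $0$, and $e_i$ does not depend on $y_i$. Compose $e$ with a smooth, coordinatewise, $1$-Lipschitz map into this cube that is the identity near $0$. The resulting map $\tilde e$ has both properties on all of $\mathbb R^N$ and equals $e$ near $0$.

Let $f:\mathbb R^N\to\mathbb R^N$ be smooth, with

$$f(0)=0,\qquad\|Df\|\le L-3,\qquad\partial f_i/\partial y_i\le1\quad\text{for all }i . \tag{9}$$

Then $F(\hat x+y)=\hat\alpha-2y+f(y)+\tilde e(y)$ defines a game in $\mathcal G(1,L)$. Near $\hat x$, its gradient play is

$$\dot y=M_0y+f(y). \tag{10}$$

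Conditions (9) are preserved when $f(y)$ is replaced by $cf(y/c)$ with $c>0$. Every bounded solution of (10) can therefore be shrunk to a trajectory of gradient play in some game of the class. By hypothesis, every bounded solution of (10) must tend to zero. If $f$ is linear, the matrix in (10) must be Hurwitz.

**Step 2: Decoupling.** Take $\delta=1/(8G)$. The matrices $A$ in Lemma 4 have norm at most $16N^5G$, so $f(y)=Ay$ satisfies (9) and the lemma applies. Let $B=T^{-1}(M_0+A)T$ be the resulting block-diagonal matrix.

Call a smooth map $w:\mathbb R^N\to\mathbb R^N$ *admissible* if $w(0)=0$, $\|Dw\|\le G$, and $Dw$ has zero diagonal everywhere. For such a map put $f(y)=Ay+Tw(T^{-1}y)$. Since $\|T\|\le3/2$ and $\|T^{-1}\|\le2$,

$$\|Df\|\le16N^5G+3G\le L-3 .$$

Moreover,

$$\|T\,Dw\,T^{-1}-Dw\|\le2\|T-I\|\,G\,\|T^{-1}\|\le8\delta G=1,$$

so the diagonal entries of $Df$ are at most one. Hence (9) holds, and for every admissible $w$ all bounded solutions of

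$$\dot z=Bz+w(z) \tag{11}$$

tend to zero. For linear admissible $w$, the matrix in (11) is Hurwitz.

**Step 3: The blocks are fast oscillators.** Let $B'$ be a $2\times2$ block of $B$, or the direct sum of two singleton blocks. Adding $t=\pm G$ to both of its off-diagonal entries is admissible. This changes the determinant to

$$\det B'-t(B'_{12}+B'_{21})-G^2 .$$

The result must be positive for both signs, so $\det B'>G^2$.

The matrix $B$ is Hurwitz with trace $-2N$. Two singleton blocks would thus have determinant at most $N^2<G^2$. It follows that there are exactly $m$ blocks of size two. Their eigenvalues $-\gamma_j\pm \mathrm i\omega_j$ satisfy

$$0<\gamma_j\le N,\qquad G/2\le\omega_j\le\|M_0+A\|\le\|K\|+L . \tag{12}$$

Consider one block and drop its index. Order its coordinates $(\xi,\zeta)$ so that the block is $\left(\begin{smallmatrix}\beta&b\\c&\beta'\end{smallmatrix}\right)$ with $|b|\ge|c|$. Then $\beta+\beta'=-2\gamma$ and $\omega^2+(\beta+\gamma)^2=-bc\le b^2$. The change of variables

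$$p=\frac{\omega}{b}\,\xi,\qquad q=\zeta+\frac{\beta+\gamma}{b}\,\xi$$

is invertible and has norm at most $\sqrt2$. If a scalar force $w_j$ acts on the $\zeta$ equation only, the block becomes

$$\dot p=-\gamma p+\omega q,\qquad\dot q=-\omega p-\gamma q+w_j . \tag{13}$$

The zero-diagonal condition allows $w_j$ to depend on $p$ and on all the other blocks.

**Step 4: There is no near-resonance.** Suppose that some nonzero integer vector $n$ with $\max_j|n_j|\le Q$ satisfies $|\sum_jn_j\omega_j|\le1$. Choose $\tilde\omega_j$ with

$$|\tilde\omega_j-\omega_j|\le1,\qquad\sum_jn_j\tilde\omega_j=0 .$$

An admissible $w$ will be constructed for which (11) has a bounded solution that does not tend to zero. Blocks with $n_j=0$, and any singleton, are unforced and stay at zero. Each remaining block receives one short push per revolution, and the phases of the other blocks determine when to push.

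*(a) The trajectory.* Fix $j$ with $n_j\ne0$, and drop the index where no confusion arises. Put $\varepsilon=\gamma/\tilde\omega\le4N/G$. Let $\theta^*=0$ if $n_j$ is odd and $\theta^*=\pi/(2|n_j|)$ if $n_j$ is even. In both cases

$$n_j(\pi-2\theta^*)\equiv\pi\pmod{2\pi}. \tag{14}$$

Let $\mathcal I=[\theta^*,\theta^*+1/(10|n_j|)]$. This interval lies in $[0,0.9]$, and $|\sin\theta|\le2/|n_j|$ on it.

Choose a smooth function $H$ with $H(0)=0$ whose derivative is nonnegative, $2\pi$-periodic and supported in $\mathcal I$ modulo $2\pi$. Require also that $\int_{\mathcal I}H'=2\pi$ and that $H^{(d)}=O(|n_j|^d)$ for $d=1,2,3$. Then $Y(\theta)=\exp\big(\varepsilon(H(\theta)-\theta)\big)$ is $2\pi$-periodic and equals $1+O(\varepsilon)$. With $\theta=\tilde\omega t$, set

$$p(\theta)=Y\sin\theta,\qquad q(\theta)=\frac{\tilde\omega}{\omega}\,Y\big(\cos\theta+\varepsilon H'\sin\theta\big). \tag{15}$$

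Differentiation shows that (15) solves (13) with the force

$$\frac{\omega^2-\tilde\omega^2}{\omega}\,p+\sigma(\theta),\qquad\text{where}\quad\sigma(\theta)=\frac{\gamma\tilde\omega}{\omega}\,Y\Big(2H'\cos\theta+\big(H''+\varepsilon H'^2\big)\sin\theta\Big). \tag{16}$$

The function $\sigma$ is supported in $\mathcal I$ modulo $2\pi$. The bound on $\sin\theta$ there gives $\sigma=O(NQ)$ and $\sigma'=O(NQ^2)$. It also gives $H'\sin\theta=O(1)$, so

$$p'(\theta)=\cos\theta+O(\varepsilon),\qquad q+\mathrm ip=e^{\mathrm i\theta}+O(N/G). \tag{17}$$

*(b) The force as a function of the state.* For large $C_1$, (17) gives $p'\ge1/2$ on $[-1,1]$. Define $\varphi_j:\mathbb R\to\mathbb R$ by $\varphi_j(p(\theta))=\sigma(\theta)$ for $\theta\in[-1,1]$, and by zero elsewhere. This function is smooth and supported in $p(\mathcal I)$. It satisfies

$$\varphi_j(0)=0,\qquad\varphi_j=O(NQ),\qquad\varphi_j'=O(NQ^2).$$

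Fix a smooth $Z:\mathbb C\to\mathbb C$ with $|Z|\le1$ and $Z(s)=s/|s|$ for $|s|\ge1/2$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/2]$ and equals one on $[1/2,\infty)$. Define

$$\Psi_j=\prod_{l\ne j,\ n_l\neq0}Z(q_l+\mathrm ip_l)^{-n_l},$$

where a negative power means the corresponding positive power of the complex conjugate. Let the force on block $j$ be

$$w_j=\frac{\omega_j^2-\tilde\omega_j^2}{\omega_j}\,p_j+\varphi_j(p_j)\,\chi\Big(\operatorname{Re}\big(e^{-\mathrm in_j\theta_j^*}\Psi_j\big)\Big). \tag{18}$$

This force is smooth, vanishes at the origin, and does not depend on $\zeta_j$. The coefficient of its linear term is at most $3$ in modulus, and $|\nabla\Psi_j|=O(Q\sqrt N)$. Hence $|\nabla w_j|=O(N^{3/2}Q^2)$ and $\|Dw\|=O(N^2Q^2)$. For large $C_1$ this is at most $G$, so $w$ is admissible.

*(c) Verification.* Let every block with $n_l\ne0$ follow (15), with $\theta_l=\tilde\omega_lt$. Since $\sum_ln_l\theta_l=0$, (17) gives

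$$\Psi_j=e^{\mathrm in_j\theta_j}+O(N^2Q/G).$$

The argument of $\chi$ in (18) is therefore $\cos\big(n_j(\theta_j-\theta_j^*)\big)+O(1/C_1)$. Read all angles modulo $2\pi$. There are three cases.

- If $\theta_j\in\mathcal I$, the cosine is at least $\cos(0.1)$. Thus $\chi=1$, and the last term of (18) equals $\sigma(\theta_j)$.
- If $\theta_j\notin\mathcal I$ and $\varphi_j(p_j)=0$, that term and $\sigma(\theta_j)$ both vanish.
- Otherwise $\theta_j\notin\mathcal I$ and $p(\theta_j)=p(\theta')$ for some $\theta'\in\mathcal I$. Monotonicity of $p$ excludes $\theta_j\in[-1,1]$. Since $\sin\theta_j=\sin\theta'+O(\varepsilon)$, it follows that $\theta_j=\pi-\theta'+O(\varepsilon)$. By (14), $n_j(\theta_j-\theta_j^*)$ is then within $0.1+O(1/C_1)$ of $\pi$. Thus $\chi=0$, and again both terms vanish.

So (18) agrees with (16) along the whole curve. The curve is a bounded solution of (11) that does not tend to zero, contradicting Step 2.

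**Step 5: Counting.** By Step 4, the $(Q+1)^m$ sums $\sum_jn_j\omega_j$ with $n\in\{0,\dots,Q\}^m$ are pairwise more than one apart. By (12), they lie in $[0,mQ(\|K\|+L)]$. Hence

$$mQ\,(\|K\|+L)\ge(Q+1)^m-1\ge Q\,(Q+1)^{m-1}.$$

Since $Q+1\ge(L/(CN^7))^{1/2}$, the theorem follows. ∎

*Remark 2.* The games used in the proof are $C^\infty$ whenever the rule is. For an affine rule no localization is needed in Step 1. The persistent oscillation can then be scaled to any maximum-norm amplitude below the distance from $\hat x$ to the boundary.

### Example 2

Let $x_i$ be the probability of an observable event, such as a transmission by user $i$ or the success of agent $i$'s task. Suppose that the events are independent and the players are risk neutral. A memoryless contract specifies payments as functions of the current outcomes in $\{0,1\}^N$.

Expected payments are affine in each $x_i$. *Every* such contract therefore induces a smooth price rule, and none can change a player's own curvature. The side bets are implemented by replacing each $x_i$ with the indicator of its event.

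If all payments have modulus at most $P$, the mixed second derivatives of their expectations have modulus at most $4P$. Thus $\|Da(\hat x)\|\le4NP$. In the regime of Corollary IV.2, any fixed memoryless contract that stabilizes the whole class needs payments of size $\mu\kappa^{\Omega(N)}$.

## V. Dynamic Design with Random Stakes

The games of Section IV are tuned to the frequencies of the rule. Redrawing the stakes prevents such tuning. The draws below are public and make no use of past play.

**Theorem V.1.** *Let $k=10^5\rho\lambda^3\mu$. At times $0,h,2h,\dots$, redraw the stakes as*

$$k_j=k\,(1+V_j+V_j'),$$

*where all the variables $V_j,V_j'$ are independent and uniform on $[0,1]$. Fix a game in $\mathcal G(\mu,L)$, a target $\hat x\in[r,1-r]^N$, learning rates in $[\eta,1]$ and an initial point. Use (2) with $\alpha=F(\hat x)$. Then $\hat x$ is the unique NE for every draw,*

$$\mathbb E\,|x(t)-\hat x|^2\le\frac{2\tau^2}{\eta}\,e^{-\eta\mu t}\,|x(0)-\hat x|^2,$$

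*and $x(t)\to\hat x$ almost surely.*

All stakes are at most $3k$. For even $N$ and unit learning rates, this is $O(\mu\kappa^3/r)$.

*Proof.* Uniqueness follows from Lemma 1. Consider one interval $[0,h]$ and condition on its initial state $u_0$. For fixed $t$, the angles $\theta_j=t\omega_j$ are independent.

A uniform variable on an interval of length at least $\eta kt$, reduced modulo $2\pi$, is a mixture of the uniform law and a remainder of weight at most $\min\{1,2\pi/(\eta kt)\}$. Each $\theta_j$ is a constant plus two independent variables of this kind. Convolution with the uniform law is uniform, so the remainder in the law of $\theta_j$ has weight at most

$$\epsilon(t)=\min\Big\{1,\Big(\frac{2\pi}{\eta kt}\Big)^2\Big\},\qquad\text{and}\qquad\int_0^\infty\epsilon(t)\,dt=\frac{4\pi}{\eta k}.$$

Let $v=R(\theta)u_0$ and $c_j=|(u_0)_{[j]}|$. Changing only $\theta_j$ moves $v$ by at most $2c_j$. Hence

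$$\sup_{\theta_j}|\psi_j|\le c_j\big(|g_{[j]}(v)|+2\ell c_j\big).$$

Condition on the other angles and apply Lemma 2 to the uniform part of the law of $\theta_j$. This gives

$$\mathbb E\,\psi_j(v)\le-\mu_0c_j^2+2\epsilon(t)\,c_j\big(\mathbb E|g_{[j]}(v)|+2\ell c_j\big).$$

By the Cauchy–Schwarz inequality and (P1), $\sum_jc_j|g_{[j]}(v)|\le\ell|u_0|^2$. The errors thus add up without any factor depending on $N$. Including the unpaired coordinate through (P3),

$$\mathbb E\,\psi(v)\le\big(-\tfrac34\mu_0+6\ell\,\epsilon(t)\big)|u_0|^2 .$$

The time average of $6\ell\epsilon(t)$ over $[0,h]$ is at most

$$\frac{24\pi\ell}{\eta kh}=\frac{24\pi\cdot144}{10^5}\,\mu_0<\frac{\mu_0}{8}.$$

So (8) holds in expectation. Lemma 3 then gives $\mathbb E|u(h)|^2\le(1-\mu_0h)|u_0|^2$, and iteration as in Theorem III.1 proves the mean-square bound.

Finally, $\sum_n\mathbb E|u(nh)|^2<\infty$, so $u(nh)\to0$ almost surely. The growth bound in Lemma 3 extends this to all times. ∎

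## VI. Conclusion

For concave games satisfying Assumptions 1 and 2, monotonicity is not needed to select an interior equilibrium and stabilize gradient play around it. Zero-sum bets that are linear in each player's action are enough, and they require no knowledge of the interactions beyond a Lipschitz bound. When the interactions may be strong, every smooth static rule that works for the whole class is exponentially steep in the number of players. Random stakes remove that dependence.

Several questions remain open. The upper and lower bounds on static rules differ by a constant factor in the exponent. The lower bound requires $L/\mu$ to be at least a fixed power of $N$, and it does not cover rules that fail to be continuously differentiable at the target. Boundary targets, vector actions, shared constraints and other learning dynamics are not treated here.

## Appendix

*Proof of Lemma 4.* Put $t_0=2N^4/\delta$. Draw the off-diagonal entries of $A$ independently and uniformly from $[-t_0,t_0]$, and let $M=M_0+A$. This matrix is Hurwitz with trace $-2N$, so the real parts of its eigenvalues lie in $[-2N,0]$.

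The discriminant of the characteristic polynomial of $M$ is a nonzero polynomial in the entries of $A$. Indeed, it does not vanish when $M+2I$ is a cyclic permutation matrix. So $M$ has simple spectrum almost surely.

Let $\Pi_s$ be the spectral projector of an eigenvalue $s$. Let $P_1,P_2,\dots$ be the real spectral projectors, namely $\Pi_s$ for each real eigenvalue and $\Pi_s+\Pi_{\bar s}$ for each conjugate pair.

*The projectors are nearly diagonal.* Fix indices $a\ne b$, write $t=A_{ab}$, and condition on the other entries. Almost surely the spectrum is simple for all but finitely many $t$. Between these values the eigenvalues are smooth in $t$, with $ds/dt=(\Pi_s)_{ba}$. Therefore

$$\sum_j|(P_j)_{ba}|=\sum_s\Big|\frac{d\operatorname{Re}s}{dt}\Big|. \tag{19}$$

The characteristic polynomial has the form $\chi_0(s)+t\chi_1(s)$, with $\deg\chi_1<\deg\chi_0=N$. If $\chi_1\equiv0$, then (19) vanishes. Otherwise, let $c$ be a real number that is not the real part of a root of $\chi_0$.

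If $s=c+\mathrm i\omega$ is an eigenvalue for some $t$, then $\chi_1(s)\ne0$ and $t=-\chi_0(s)/\chi_1(s)$. Thus $s$ determines $t$. Since $t$ is real, $\omega$ is a root of

$$\omega\mapsto\operatorname{Im}\Big(\chi_0(c+\mathrm i\omega)\,\overline{\chi_1(c+\mathrm i\omega)}\Big),$$

a real polynomial of degree less than $2N$.

This polynomial vanishes identically for at most one $c$. Otherwise $\chi_0/\chi_1$ would be real on two parallel lines. Reflection in both lines would make it periodic, and a periodic rational function is constant, which the degrees exclude.

For all but finitely many $c$, there are therefore at most $2N$ pairs $(t,s)$ with $\operatorname{Re}s=c$. The total variation of a piecewise smooth function is the integral of its number of level crossings. Since the levels range over an interval of length $2N$, the integral of (19) over $[-t_0,t_0]$ is at most $4N^2$.

Average over $t$ and sum over the positions $(a,b)$. It follows that some $A$ with simple spectrum of $M$ satisfies

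$$\sum_j\delta_j\le\frac{2N^4}{t_0}=\delta,\qquad\text{where}\quad\delta_j=\sum_{a\ne b}|(P_j)_{ab}| .$$

*Rounding the projectors.* Since $P_j^2=P_j$, each diagonal entry $d$ of $P_j$ satisfies $|d(1-d)|\le\delta_j^2$. It is thus within $2\delta_j^2\le\delta_j$ of $0$ or $1$. Let $D_j$ be the diagonal matrix of these rounded entries. Then $\|P_j-D_j\|\le2\delta_j$.

The integer matrix $\sum_jD_j$ is within $2\delta<1$ of $\sum_jP_j=I$, so it equals $I$. Hence the $D_j$ are the coordinate projectors of a partition. Set $T=\sum_jP_jD_j$. Then

$$\|T-I\|=\Big\|\sum_j(P_j-D_j)D_j\Big\|\le2\delta,\qquad P_jT=P_jD_j=TD_j .$$

So $T$ is invertible, and $T^{-1}MT$ commutes with every $D_j$. Its block on the range of $D_j$ is similar to the restriction of $M$ to the range of $P_j$. That block is either a real scalar or a $2\times2$ matrix with non-real eigenvalues. ∎
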